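# On the Complexity of Parametric Multi-Terminal Flows with Dependent Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an undirected network with $m$ edges and $\tau$ terminals. Its $k$ parametric edges form groups of sizes $k_1,\dots,k_d$, and the edges of a group share one varying capacity. It is known that $2^k$ Gomory-Hu cut trees determine the maximum flows between all terminals for all parameter values. We show that the cost of this problem is governed by

$$\Phi=\sum_{\sigma}\min\Big(\prod_{g=1}^d\binom{k_g}{\sigma_g},\ \tau\Big),$$

where $\sigma$ ranges over the $N=\prod_g(k_g+1)$ integer vectors with $0\le\sigma_g\le k_g$.

The answer can be stored in $N$ trees. These can be found with $2N(\tau-1)$ minimum cut computations, or with $2\Phi$ computations of minimum cuts and cut trees. For polynomially bounded integer capacities, the expected time is $\Phi\,(m+N\tau)^{1+o(1)}$, and it is $\Phi\,m^{1+o(1)}$ when $d=1$. Conversely, when $\Phi=m^{\Theta(1)}$, the randomized Strong Exponential Time Hypothesis excludes time $\Phi\,m^{1-\varepsilon}$, whatever the group sizes. Under these assumptions, the one-parameter problem has complexity $\min(2^k,k\tau)\,m^{1\pm o(1)}$. Unconditionally, when $\tau>k4^k$, a deterministic method that sees the fixed capacities only through cut trees needs exactly $2^k$ of them, even if all $k$ edges share one parameter.

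**Keywords:** Multi-Terminal Flows, Cut Tree, Parametric Flows, Sensitivity Analysis, Fine-Grained Complexity

## 1 Introduction

In 1961, Gomory and Hu [16] showed that the maximum flows between all pairs of $\tau$ terminals of an undirected network fit in one tree, which can be found with $\tau-1$ minimum cut computations. Their cut tree can now be built in almost linear time [2][1]. With constant capacities, all pairs thus cost essentially no more than one pair.

In 1964, Elmaghraby [13] asked how these flows react when one capacity varies. In 2003, Berthomé, Diallo and Ferreira [6] considered $k$ varying capacities and proved that $2^k$ cut trees determine all the flows (see also [4]). They singled out dependent capacities, such as several edges of the same capacity $\lambda$, as a main application. They also remarked that dependence does not reduce the number of cut trees required. This is true of their formula, but no lower bound was proved.

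There are reasons to doubt the remark. If $k$ edges have capacity $\lambda$, each flow is a concave function with at most $k+1$ pieces, which the method of Eisner and Severance [12] finds with $O(k)$ minimum cuts. In view of the constant case, one may expect all pairs to be solvable in time $\mathrm{poly}(k)\,m^{1+o(1)}$.

In this paper, we determine when dependence helps, and by how much. We allow any partition of the parametric edges into groups of equal capacity. With $N$ and $\Phi$ as in the abstract, our results are the following.

- **Algorithm.** The problem can be solved with $2N(\tau-1)$ minimum cuts, or with $2\Phi$ minimum cuts and cut trees (Theorem 1). For polynomially bounded integer capacities, the expected time is $\Phi\,(m+N\tau)^{1+o(1)}$ (Theorem 2). The earlier methods known to us use either $2^k$ cut trees or a separate analysis of each of the $\binom\tau2$ pairs.
- **Unconditional lower bounds.** Suppose that a deterministic algorithm learns the fixed capacities only from such computations. If it uses minimum cuts alone, it needs $N(\tau-1)$ of them. If it may use cut trees, it needs $\Phi/(4k+4)$ computations, and $2^k$ when $\tau>k4^k$ (Theorem 3).
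- **A lower bound for all algorithms.** Assume the randomized Strong Exponential Time Hypothesis (SETH). For any group sizes and number of terminals with $\Phi=m^{\Theta(1)}$, time $\Phi\,m^{1-\varepsilon}$ does not suffice. It does not even suffice to build a data structure with query time $m^{1-\varepsilon}$ (Theorem 4).

The time bounds match for one parameter, for independent capacities, and whenever the size $N\tau$ of the answer is at most $m^{1+o(1)}$. The table shows the main cases, up to factors $m^{o(1)}$ and under the assumptions just stated.

| Parametric capacities | Earlier upper bound | Optimal time |
|---|---|---|
| $k$ independent | $2^km$ | $2^km$ |
| $k$ equal, one pair | $km$ | $km$ |
| $k$ equal, $\tau$ terminals | $\min(2^k,k\tau^2)\,m$ | $\min(2^k,k\tau)\,m$ |

In particular, under SETH, $\lceil\log_2m\rceil$ edges of a common capacity $\lambda$ already force time $m^{2-o(1)}$ for all pairs. Yet one pair takes almost linear time, and the whole answer consists of $O(\log m)$ trees. So the equivalence between one pair and all pairs does not survive a single parameter.

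The closest lower bounds we know concern all pairs flows in directed networks (Krauthgamer and Trabelsi [21]) and flows under edge insertions (Dahlgaard [11]). Our networks are undirected and static, and each fixed value of the parameters gives an easy instance.

Sec. 2 gives definitions and recalls the earlier methods. Sec. 3 presents the algorithm. Sec. 4 constructs the networks from which all the lower bounds follow. We end with some open questions.

## 2 Definitions and Preliminaries

### 2.1 Definitions

A *network* is a connected undirected graph $G=(V,E)$ with $m$ edges and a set $R\subseteq V$ of $\tau\ge2$ terminals. The all pairs problem is the case $R=V$.

We are given disjoint nonempty *groups* $E_1,\dots,E_d\subseteq E$. Every edge of $E_g$ has capacity $\lambda_g\ge0$. We put $k_g=|E_g|$ and $k=\sum_gk_g$, and call $(k_1,\dots,k_d)$ the *pattern*. The other edges have fixed nonnegative integer capacities, with sum $A$. Parallel edges are allowed, so any affine capacity with nonnegative integer coefficients can be expressed.

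In statements on running time, the fixed capacities are bounded by a polynomial in $m$. Logarithms are binary, and $\tilde O$ hides factors polynomial in $\log(mN)$.

For a cut $X\subseteq V$, let $a(X)$ be the total fixed capacity across it. Its *slope* $\sigma(X)$ is the vector whose coordinate $g$ counts the edges of $E_g$ across it. The maximum flow between $s$ and $t$ is

$$f_{s,t}(\lambda)=\min\{a(X)+\sigma(X)\cdot\lambda:\ X\text{ separates }s\text{ from }t\}.$$

Slopes lie in $\prod_g\{0,\dots,k_g\}$, a set of size $N$. We write

$$C_\sigma=\prod_g\binom{k_g}{\sigma_g},\qquad \Phi=\sum_\sigma\min(C_\sigma,\tau).$$

Since $\sum_\sigma C_\sigma=2^k$, we have $2^d\le N\le\Phi\le\min(2^k,N\tau)$.

In a weighted tree $T$, let $T(s,t)$ be the least weight on the path from $s$ to $t$. For constant capacities, a *cut tree* is a tree on $V$ in which the removal of any edge $uv$ defines a minimum cut between $u$ and $v$, whose capacity is the weight of $uv$. Then $T(s,t)$ is the maximum flow for every pair [16]. A *flow tree* is any tree on $R$ with weights in $\mathbb R\cup\{+\infty\}$.

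**Definition 1 (Tree solution)** *A tree solution is a family of $N$ flow trees $T_\sigma$ such that, for all distinct $s,t\in R$ and all $\lambda\ge0$,*

$$f_{s,t}(\lambda)=\min_\sigma\big(T_\sigma(s,t)+\sigma\cdot\lambda\big).$$

After standard preprocessing in time $\tilde O(\tau)$, a value $T(s,t)$ can be read in time $O(\log\tau)$. We also use the following results. With polynomially bounded integer capacities, a cut tree can be computed in time $m^{1+o(1)}$ [1]. With arbitrary integer capacities, a minimum cut can be computed in time $m^{1+o(1)}$ times a polynomial in their bit length [7].

We use SETH [19] in its randomized form: there is no $\varepsilon>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $\nu$ variables can be decided with bounded error in time $O(2^{(1-\varepsilon)\nu})$.

### 2.2 Extreme networks and ancestor trees

For a set $S$ of parametric edges, the *extreme network* $G_S$ gives capacity $0$ to the edges of $S$ and capacity $\infty$ to the other parametric edges. In computations, $\infty$ is replaced by $A+1$, and any flow above $A$ is read as $\infty$. The *type* of $S$ is the vector $(|S\cap E_g|)_g$, so there are $C_\sigma$ sets of type $\sigma$.

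The method of [6] computes a cut tree of every $G_S$. For a single pair, a related description by key parameter values is due to Somers and Adler [22]. We group the extreme networks by type. Define

$$a_\sigma(s,t)=\min\{a(X):\ X\text{ separates }s\text{ from }t,\ \sigma(X)\le\sigma\},$$

where the order is coordinatewise and $\min\emptyset=+\infty$.

**Lemma 1** *For distinct terminals $s,t,u$:*

1. *$f_{s,t}(\lambda)=\min_\sigma(a_\sigma(s,t)+\sigma\cdot\lambda)$ for all $\lambda\ge0$;*
2. *$a_\sigma(s,t)\ge\min(a_\sigma(s,u),a_\sigma(u,t))$;*
3. *$a_\sigma(s,t)$ is the least maximum flow between $s$ and $t$ among the extreme networks of type $\sigma$.*

**Proof:** A cut $X$ separating $s$ from $t$ has $a(X)\ge a_{\sigma(X)}(s,t)$, and a cut attaining $a_\sigma(s,t)$ has capacity at most $a_\sigma(s,t)+\sigma\cdot\lambda$. This gives the first item. A cut separating $s$ from $t$ separates $u$ from one of them, which gives the second. Finally, $\sigma(X)\le\sigma$ holds exactly when some set of type $\sigma$ contains all the parametric edges across $X$. □

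By the second item, each $a_\sigma$ is represented by a flow tree. This is a case of the results of Hassin [18] and of Cheng and Hu [10] on arbitrary cut functions. The algorithm of [10] does not apply directly, however. It needs a routine for $a_\sigma(s,t)$, which is a minimum cut under budget constraints, and we only have ordinary minimum cuts. We borrow its ancestor tree for the following operation.

**Lemma 2** *Let $T$ and $T'$ be weighted trees with $h$ vertices in all, each containing $R$. A flow tree with values $\min(T(s,t),T'(s,t))$ can be computed in time $\tilde O(h)$.*

**Proof:** Delete the edges of both trees in nondecreasing order of weight. Maintain the partition of $R$ into classes of terminals that are connected in both forests. When an edge of weight $w$ is deleted, enumerate the smaller of the two new components. Split every class that it meets without containing, and label the split with $w$. Each vertex is enumerated $O(\log h)$ times.

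The splits form a binary tree with leaf set $R$ and labels nondecreasing downwards. The lowest common ancestor of $s$ and $t$ has label $\min(T(s,t),T'(s,t))$. Join the leaves from left to right by a path, and give each edge the label of the lowest common ancestor of its ends. This path is the required tree. □

## 3 Computing a tree solution with $2\Phi$ cuts and cut trees

We do not compute every $a_\sigma$. We maintain upper and lower estimates of these functions, and stop when they force the same flows. We first treat one pair, then share the work among all pairs.

### 3.1 Probing a single maximum flow

The algorithm keeps flow trees $U_\sigma$ with $U_\sigma\ge a_\sigma$, whose values never increase. Let $B=[0,\,d!NA+1]^d$, and put

$$U_{s,t}(\lambda)=\min_\rho\big(U_\rho(s,t)+\rho\cdot\lambda\big),$$

$$U^*_\sigma(s,t)=\max_{\lambda\in B}\big(U_{s,t}(\lambda)-\sigma\cdot\lambda\big),\qquad f^*_\sigma(s,t)=\max_{\lambda\in B}\big(f_{s,t}(\lambda)-\sigma\cdot\lambda\big).$$

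Lemma 1 gives $U_{s,t}\ge f_{s,t}$, $U^*_\sigma\ge f^*_\sigma$ and $f^*_\sigma\le a_\sigma$. The value $U^*_\sigma(s,t)$ is obtained from the stored trees by linear programming, without any flow computation. It is $+\infty$ if every $U_\rho(s,t)$ is infinite.

**Lemma 3** *If $U^*_\sigma(s,t)\le a_\sigma(s,t)$ for all $\sigma,s,t$, then the trees $U_\sigma$ form a tree solution.*

**Proof:** Fix $s,t$. For $\lambda\in B$, take $\sigma$ attaining the minimum in Lemma 1(1). Then

$$f_{s,t}(\lambda)=a_\sigma(s,t)+\sigma\cdot\lambda\ \ge\ U^*_\sigma(s,t)+\sigma\cdot\lambda\ \ge\ U_{s,t}(\lambda).$$

So $U_{s,t}=f_{s,t}$ on $B$.

The nonnegative orthant is covered by the full-dimensional polyhedra $P$ on which one function $a_\sigma(s,t)+\sigma\cdot\lambda$ attains the minimum. Such a $P$ is defined by $\lambda\ge0$ and by inequalities $(\sigma-\rho)\cdot\lambda\le a_\rho(s,t)-a_\sigma(s,t)$. It has a vertex, whose coordinates are at most $d!NA$ by Cramer's rule. Hence $P\cap B$ has nonempty interior.

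One of the finitely many affine functions defining $U_{s,t}$ must therefore be identical to $a_\sigma(s,t)+\sigma\cdot\lambda$. It follows that $U_{s,t}\le f_{s,t}$ on all of $P$. □

A *probe* of $(\sigma,s,t)$ takes a point $\lambda^*\in B$ attaining $U^*_\sigma(s,t)$, with $\lambda^*=0$ if this value is infinite. It computes one minimum cut $X$ between $s$ and $t$ at $\lambda^*$. There are two outcomes.

- **Confirmation:** $f_{s,t}(\lambda^*)=U_{s,t}(\lambda^*)$. Then $U^*_\sigma(s,t)=f^*_\sigma(s,t)$, and this number is a lower bound on $a_\sigma(s,t)$.
- **Discovery:** $f_{s,t}(\lambda^*)<U_{s,t}(\lambda^*)$. Let $\rho=\sigma(X)$, which may differ from $\sigma$. For all terminals $u,v$ separated by $X$, we replace $U_\rho(u,v)$ by $\min(U_\rho(u,v),a(X))$.

A discovery preserves $U_\rho\ge a_\rho$. The update is an application of Lemma 2, where the second tree has infinite weights within each side of $X$ and one edge of weight $a(X)$ between the sides.

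**Lemma 4** *In any sequence of probes, at most $\tau-1$ discoveries have a given slope $\rho$. There are none if $U_\rho=a_\rho$ initially.*

**Proof:** Let $X$, of slope $\rho$, be discovered for the pair $s,t$. Then

$$a_\rho(s,t)=a(X)<U_\rho(s,t),\tag{1}$$

where $U_\rho$ is taken before the update. The inequality follows from the definition of a discovery. For the equality, a separating cut with slope at most $\rho$ and smaller fixed capacity would be cheaper than $X$ at $\lambda^*$. This proves the second assertion.

Sort the discovered cuts of slope $\rho$ by fixed capacity, breaking ties by time of discovery. No cut $Y$ preceding $X$ separates the pair $s,t$ of $X$. Indeed, $a(Y)<a(X)$ would contradict the equality in (1), and an earlier discovery with $a(Y)=a(X)$ would contradict the inequality. So each cut strictly refines the partition of $R$ defined by its predecessors. This can happen at most $\tau-1$ times. □

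### 3.2 The all pairs maximum flows

**Theorem 1** *A tree solution can be computed deterministically with at most $2N(\tau-1)$ minimum cut computations. If $N'$ is the number of slopes with $C_\sigma>\tau$, it can also be computed with*

$$\sum_{\sigma:\,C_\sigma\le\tau}C_\sigma\ \text{ cut trees}\quad\text{and at most}\quad 2N'(\tau-1)\ \text{ minimum cuts},$$

*hence with at most $2\Phi$ computations in all.*

**Proof:** Divide the slopes into *easy* and *hard* ones. For the first assertion, all slopes are hard. For the second, $\sigma$ is hard when $C_\sigma>\tau$.

For an easy $\sigma$, compute cut trees of the $C_\sigma$ extreme networks of type $\sigma$. By Lemmas 1 and 2, we obtain $U_\sigma=a_\sigma$. From then on, $U^*_\sigma\le U_\sigma=a_\sigma$. For each hard $\sigma$, start with $U_\sigma=+\infty$.

Now treat the hard slopes one after another. For a slope $\sigma$, start from the forest $L_\sigma$ on $R$ with no edges, and repeat the following steps until it is connected.

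1. Among the pairs $s,t$ in different components of $L_\sigma$, choose one with largest $U^*_\sigma(s,t)$.
2. Probe $(\sigma,s,t)$.
3. In case of confirmation, add the edge $st$ to $L_\sigma$, with weight $U^*_\sigma(s,t)=f^*_\sigma(s,t)$.

There are $\tau-1$ confirmations per hard slope. By Lemma 4, the whole run makes at most $\tau-1$ discoveries of each hard slope and no others. This gives termination and the stated counts.

It remains to verify the hypothesis of Lemma 3 for a hard $\sigma$. Let $e$ be an edge on the path between $s$ and $t$ in the final tree $L_\sigma$. Just before $e$ was added, $s$ and $t$ were in different components, so $U^*_\sigma(s,t)$ was at most the weight of $e$. It has not increased since. Therefore

$$U^*_\sigma(s,t)\le L_\sigma(s,t)\le a_\sigma(s,t),$$

where the last inequality follows from $f^*_\sigma\le a_\sigma$ and Lemma 1(2). □

For instance, take $40$ edges of common capacity and $1000$ terminals. Six slopes are easy and $35$ are hard. The algorithm uses $1642$ cut trees and at most $69\,930$ minimum cuts, in place of $2^{40}$ cut trees.

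### 3.3 Running time

Finding the best pair in Step 1 may be expensive. A random order avoids this search, at the price of a logarithmic factor in the number of probes.

**Theorem 2** *For polynomially bounded integer fixed capacities, a tree solution can be computed in expected time $\Phi\,(m+N\tau)^{1+o(1)}$. The expected time is $\Phi\,m^{1+o(1)}$ if $d=1$, or if $C_\sigma\le\tau$ for all $\sigma$.*

**Proof:** Call $\sigma$ hard when $C_\sigma>\tau$, and initialize as before, in time $\Phi\,m^{1+o(1)}$. If $N'=0$, we are done. Otherwise, note that $N'\tau\le\Phi$.

Keep a forest $L_\sigma$ for every hard $\sigma$, with $L_\sigma(s,t)=-\infty$ when $s$ and $t$ are not connected. Process the pairs of terminals in uniformly random order. For the current pair and each hard $\sigma$, probe $(\sigma,s,t)$ as long as $U^*_\sigma(s,t)>L_\sigma(s,t)$. After a confirmation, insert $st$ with weight $f^*_\sigma(s,t)$ into $L_\sigma$, and delete a lightest edge of the cycle created, if any. This ends the loop for $(\sigma,s,t)$.

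The values of $L_\sigma$ never decrease and stay at most $a_\sigma$, while those of $U^*_\sigma$ never increase. So Lemma 3 applies at the end.

We count confirmations by the usual backwards analysis for spanning trees [9]. Fix $\sigma$ and give every pair the weight $f^*_\sigma$. Each processed pair satisfies $L_\sigma\ge U^*_\sigma\ge f^*_\sigma$. Hence the $h$-th pair can be confirmed only if the other pairs among the first $h$ contain no path between its ends whose weights are all at least its own.

In any set of $h$ pairs, those with this property form a forest, because a lightest edge of a cycle fails it. So the $h$-th pair is confirmed with probability at most $(\tau-1)/h$. With Lemma 4, the expected total number of probes is $O(N'\tau\log\tau)$.

Each value $U^*_\sigma(s,t)$ is the optimum of a linear program with $d+1=O(\log N)$ variables, $O(N)$ constraints and coefficients of polylogarithmic length. The ellipsoid method, scanning the constraints at each step, finds an optimal vertex in time $\tilde O(N)$ [17]. We solve $\tilde O(N'\tau^2)$ such programs in expectation, in time $\tilde O(\Phi N\tau)$. The points $\lambda^*$ have polylogarithmic length. After clearing denominators, the minimum cut and the tree updates of a probe take time $\tilde O(m^{1+o(1)})$. This proves the general bound.

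Let now $d=1$. For the current pair, keep the lower envelope of the $k+1$ lines defining $U_{s,t}$ in a balanced search tree. It is built in time $\tilde O(k)$. Each maximization, and each insertion of a discovered line, takes amortized time $\tilde O(1)$. The linear programs thus cost $\tilde O(k\tau^2)$ in all.

Since $\binom k\sigma\ge2^{\min(\sigma,k-\sigma)}$, at most $2\log\tau+2$ slopes are easy. As $N'\ge1$, this gives $k+1\le N'(2\log\tau+3)$. Hence $k\tau^2=\tilde O(\Phi\tau)=\tilde O(\Phi m)$. □

Since $\Phi=2^k$ when $N'=0$, the last paragraph also shows that, for $d=1$,

$$\min\Big(2^k,\frac{(k+1)\tau}{2\log\tau+3}\Big)\le\Phi\le\min\big(2^k,(k+1)\tau\big).\tag{2}$$

## 4 On the necessity of these computations

The terminals of our networks lie on a path $t_0,t_1,\dots,t_p$ of very large capacity. Moving the pair $t_{i-1},t_i$ along the path pulls certain vertices towards $t_0$. Increasing a parameter pulls them towards $t_p$. Each effect alone gives nested cuts, as in [14]. We make the two effects almost cancel, so that what remains places these vertices in any prescribed way. They then serve as the input of a circuit.

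Related mechanisms produce many distinct cuts for a single pair in the work of Carstensen [8] and of Allman, Lo and McCormick [3]. The simulation of monotone circuits by flows goes back to Goldschlager, Shaw and Staples [15].

### 4.1 A network that selects and evaluates inputs

Given a cut $X$, the *pull* on a vertex $v$ is the capacity of its edges to neighbors in $X$, minus that of its edges to neighbors outside $X$. Moving $v$ into $X$ lowers the capacity of the cut by this amount. Hence, in a minimum cut between two vertices other than $v$, a positive pull implies $v\in X$, and a negative pull implies $v\notin X$.

#### 4.1.1 Evaluating a circuit

A *circuit* has a set $Z$ of inputs, at level $0$, and gates at levels $1,\dots,h$. A gate $v$ has a set $I_v$ of predecessors of lower level and a threshold $\theta_v\in\{0,\dots,|I_v|+1\}$. It is true when at least $\theta_v$ predecessors are true. This includes AND, OR and constants. The *size* $K$ is the number of gates plus the number of wires. A *word* is a subset of $Z$, viewed as the set of true inputs.

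Given an integer $W_0\ge1$, we turn the inputs and gates into vertices. For a gate $v$ of level $j$, let $\gamma_v=W_0(K+2)^{h-j+1}$. Join $v$

- to each predecessor, with capacity $\gamma_v$;
- to $t_0$, with capacity $(|I_v|+1)\gamma_v$;
- to $t_p$, with capacity $2\theta_v\gamma_v$.

We also allow *reading edges* between gates and path vertices, of total capacity at most $W_0$ at each gate. The gates will have no other edges.

**Lemma 5** *Let $X$ be a minimum cut between two vertices that are not gates, with $t_0\in X$ and $t_p\notin X$. The gates in $X$ are exactly those that are true on the word $X\cap Z$.*

**Proof:** If $y$ predecessors of $v$ lie in $X$, the edges listed above exert on $v$ the pull

$$\gamma_v(2y-|I_v|)+(|I_v|+1)\gamma_v-2\theta_v\gamma_v=\gamma_v(2y-2\theta_v+1).$$

The reading edges and the wires to higher levels have total capacity at most $(K+1)\gamma_v/(K+2)<\gamma_v$. So $v\in X$ exactly when $y\ge\theta_v$. Induction on the level concludes. □

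#### 4.1.2 Selecting a word

Let $\Gamma$ be the least multiple of $4$ that exceeds the total capacity of the wires at each input.

We use one gadget repeatedly. Let $v_1,\dots,v_{q-1}$ be vertices, and let $P(1)\le\dots\le P(q)$ be nonnegative even integers. The *staircase $P$ on $v_1,\dots,v_{q-1}$* joins a vertex $x$ to each $v_h$ with capacity $(P(h+1)-P(h))/2$, and to $t_0$ with capacity $(P(1)+P(q))/2$. If $t_0\in X$, and $v_h\in X$ exactly for $h<j$, its pull on $x$ is

$$\frac{P(j)-P(1)}2-\frac{P(q)-P(j)}2+\frac{P(1)+P(q)}2=P(j).\tag{3}$$

The inputs are partitioned into sets $Z_1,\dots,Z_d$. Each $x\in Z_g$ is joined to $t_p$ by an edge of $E_g$. Each group is built in one of two ways. In both, we define a set of *states*, and, for every position $i\in\{1,\dots,p\}$ and state $j$, a value $\lambda_g(i,j)>0$ and a set $w_g(i,j)\subseteq Z_g$.

**Direct group.** Here $|Z_g|=k_g$. For each $i$, choose any bijection $\pi_{g,i}:Z_g\to\{1,\dots,k_g\}$. Give each $x\in Z_g$ the staircase on $t_1,\dots,t_{p-1}$ with the increasing sequence

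$$P_x(i)=2\Gamma\big((i+1)k_g-\pi_{g,i}(x)\big).$$

The states are $j=0,\dots,k_g$, and

$$\lambda_g(i,j)=\Gamma\big(2(i+1)k_g-2j-1\big),\qquad w_g(i,j)=\{x:\pi_{g,i}(x)\le j\}.$$

**Clocked group.** A direct group uses about $pk_g$ edges, which is too many when $k_g$ is large. A clocked group has only $|Z_g|=b$ inputs, where $b$ is even. Its states are $j=1,\dots,q$, where $q=\lfloor k_g/(4b)\rfloor$. We require $q\ge1$ and $p,q<2^{b/2}$.

The set $w_g(i,j)$ spells $i$ in binary on one half of $Z_g$, and $j$ on the other half. Write its bit at $x$ as $\alpha_x(i)+\beta_x(j)$, where one of the two functions is identically zero. Put

$$D=4\Gamma(2p+1),\qquad\lambda_g(i,j)=jD+(2i+1)\Gamma.$$

Give each $x\in Z_g$ the staircase $P_x(i)=2\Gamma(i+\alpha_x(i))$ on $t_1,\dots,t_{p-1}$. Also give it four staircases $P'_x(j)=(jD+2\Gamma\beta_x(j))/4$, each on its own new *clock vertices* $u_1,\dots,u_{q-1}$. These sequences are even and nondecreasing.

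Join every clock vertex $u_h$ to $t_0$ by an edge of $E_g$, and to $t_p$ with fixed capacity $hD+D/2$. So far we have used $b+4b(q-1)\le k_g$ edges of $E_g$. The remaining ones join $t_p$ to new pendant vertices.

Finally, give every path edge $t_{i-1}t_i$ a capacity $M$ larger than the sum of all the fixed capacities off the path. The terminals are $t_0,\dots,t_p$. For a vector of states $j=(j_1,\dots,j_d)$, let $\lambda(i,j)=(\lambda_g(i,j_g))_g$ and $w(i,j)=\bigcup_gw_g(i,j_g)$.

**Lemma 6** *At $\lambda(i,j)$, the minimum cut between $t_{i-1}$ and $t_i$ is unique. Its side $X(i,j)$ containing $t_{i-1}$ consists of $t_0,\dots,t_{i-1}$, the clock vertices $u_h$ with $h<j_g$ in each clocked group $g$, the word $w(i,j)$, and the gates that are true on this word.*

**Proof:** The set formed by $t_0,\dots,t_{i-1}$ and all clock vertices is crossed by no parametric edge, so its capacity is below $2M$. A minimum cut $X\ni t_{i-1}$ is therefore crossed by exactly one path edge, and it meets the path in $t_0,\dots,t_{i-1}$. The pendant vertices have negative pull, so they lie outside $X$.

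In a clocked group, $j_gD<\lambda_g\le j_gD+D/4$. The edges from $u_h$ to $t_0$ and $t_p$ exert the pull $\lambda_g-hD-D/2$. This is at least $D/2$ if $h<j_g$, and at most $-D/4$ otherwise. The third edge at $u_h$ has capacity at most $(D+2\Gamma)/8<D/4$. So the clock vertices lie as stated.

By (3), the staircases and the parametric edge at an input $x\in Z_g$ together exert the pull

$$\Gamma\big(2j_g+1-2\pi_{g,i}(x)\big)\quad\text{or}\quad\Gamma\big(2\alpha_x(i)+2\beta_x(j_g)-1\big),$$

according to whether the group is direct or clocked. This is at least $\Gamma$ if $x\in w(i,j)$, and at most $-\Gamma$ otherwise. The wires at $x$ cannot change its sign, so $X\cap Z=w(i,j)$. Lemma 5 determines the gates. □

When all groups are direct, the vectors of states are the slopes, and $X(i,\sigma)$ has slope $\sigma$. The next lemma explains why $\Phi$ reappears in the lower bounds.

**Lemma 7** *Let all groups be direct, with independent uniformly random bijections. Let $Q=\sum_\sigma\min(C_\sigma,p)$. The number of distinct words among the $Q$ words $w(i,\sigma)$ with $i\le\min(C_\sigma,p)$ has expectation at least $Q/2$. It is at least $Q/4$ with probability at least $1/3$.*

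**Proof:** Different slopes give different words. For a fixed $\sigma$, we draw $h=\min(C_\sigma,p)$ independent uniform words among $C_\sigma$. The expected number of distinct ones is at least $h-\binom h2/C_\sigma\ge h/2$. The second assertion follows because the total never exceeds $Q$. □

### 4.2 Numerical example: two edges with a common capacity

Take $p=2$, one direct group with $Z=\{x,y\}$, and no gates, so that we may scale $\Gamma$ down to $1$. Rank $x$ first at position $1$ and $y$ first at position $2$. The capacities are

$$c(t_0x)=c(t_0y)=7,\quad c(t_1x)=1,\quad c(t_1y)=3,\quad c(xt_2)=c(yt_2)=\lambda,$$

and we take $M=20$. Then

$$f_{t_0,t_1}(\lambda)=\min(34,\ 28+\lambda,\ 24+2\lambda),\qquad f_{t_1,t_2}(\lambda)=\min(38,\ 28+\lambda,\ 20+2\lambda).$$

Three copies of the path $t_0t_1t_2$, with weights $(34,38)$, $(28,28)$ and $(24,20)$, form a tree solution. The two weights of the middle tree come from the cut $\{t_0,x\}$, optimal at $\lambda=5$, and the cut $\{t_0,t_1,y\}$, optimal at $\lambda=9$. These cuts cross. They share a flow tree, but no cut tree contains both.

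### 4.3 Counting minimum cuts and cut trees

A *black-box algorithm* is a deterministic algorithm that knows the graph, the terminals, the groups and $A$, and learns about the fixed capacities only through *calls*. In a call, it gives arbitrary finite nonnegative capacities to the $k$ parametric edges, not necessarily equal within groups. It receives either a minimum cut for a pair of vertices of its choice, with its capacity, or a cut tree. It must determine the functions $f_{s,t}$ for all terminals, whichever valid answers it receives. The method of [6] and that of Theorem 1 are of this kind.

**Theorem 3** *For every pattern and every $\tau\ge2$, the following hold on networks with $(N\tau)^{O(1)}$ edges.*

1. *For every integer $W\ge1$, there are $(W+1)^{N(\tau-1)}$ networks, with fixed capacities at most $W(N\tau)^{O(1)}$, no two of which have the same family of functions $f_{s,t}$.*
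2. *A black-box algorithm that only asks for minimum cuts needs $N(\tau-1)$ calls in the worst case.*
3. *Every black-box algorithm needs $\Phi/(4k+4)$ calls in the worst case.*
4. *If $\tau>k4^k$, every black-box algorithm needs $2^k$ calls in the worst case.*

The first item says that the $N(\tau-1)$ weights of a tree solution can all carry independent information. Its proof perturbs capacities, as do the lower bounds for mimicking networks [20].

**Proof:** Let $p=\tau-1$, and let all groups be direct. For every word $w$ of the form $w(i,\sigma)$, create a gate $v_w$, the AND of the inputs in $w$. Create also a gate $v'_w$, true when $v_w$ is true and more than $|w|$ inputs are true. This takes two levels. The two gates differ only on the word $w$, where $v_w$ is true and $v'_w$ is false.

For each $(i,\sigma)$, choose $z_{i,\sigma}\in\{0,\dots,W\}$. With $w=w(i,\sigma)$, add the reading edges

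$$t_iv_w,\ t_{i-1}v'_w\ \text{ of capacity }z_{i,\sigma},\qquad t_{i-1}v_w,\ t_iv'_w\ \text{ of capacity }W-z_{i,\sigma}.$$

We take $W_0=pW$. The total capacity of the reading edges does not depend on $z$, so we can use the same $M$, and hence the same $A$, for all $z$. Since $k\le N$, the sizes and capacities are as stated.

Describe each cut by its side containing $t_0$. Call a cut $X$ *regular* if it contains the whole path, or if it is crossed by exactly one path edge and its gates are those true on $X\cap Z$.

Consider the four edges added for $(i,\sigma)$. If a cut does not separate $t_{i-1}$ from $t_i$, their contribution is independent of $z$. If it does, they contribute $W$ when $v_w$ and $v'_w$ are on the same side. They contribute $2z_{i,\sigma}$ to $X(i,\sigma)$. Hence:

$(*)$ *Among the regular cuts, only $X(i,\sigma)$ has a capacity that depends on $z_{i,\sigma}$. This capacity is a constant plus $2z_{i,\sigma}$.*

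By Lemma 6, the flows therefore determine $z$. This proves the first item.

We next claim that, for any $z$ and any capacities chosen in a call, every minimum cut between two vertices $u,v$ is regular. There are three cases.

- One of them is a gate. Its singleton has capacity below $M$, so no path edge is cut.
- Both lie in $Z\cup\{t_p\}$. Any cut separating them is crossed by the parametric edge at some $x\in\{u,v\}\cap Z$. If it is also crossed by a path edge, then $\{x\}$ is cheaper.
- Otherwise, let $t_i$ be the path vertex of least index in $\{u,v\}$, so that $i<p$. The set $\{t_0,\dots,t_i\}$ separates $u$ from $v$ and has capacity below $2M$. So at most one path edge is cut, and if one is, Lemma 5 applies.

Run a black-box algorithm on the network with $W=1$ and $z=0$. Suppose that some $X(i,\sigma)$ occurs in no answer, either alone or as a cut of a tree. Raise $z_{i,\sigma}$ to $1$. By the claim and $(*)$, every returned cut keeps its capacity and remains minimum for its pair. All answers remain valid, although $f_{t_{i-1},t_i}$ has changed. So a correct algorithm must receive all $Np$ cuts $X(i,\sigma)$. This proves the second item.

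The cuts of a tree that separate $t_0$ from $t_p$ are nested. The cuts $X(i,\sigma)$ in one answer therefore form a chain, and involve at most $k+1$ distinct words. By Lemma 7, some bijections give at least $Q/2\ge\Phi/4$ distinct words. This proves the third item.

For the last item, let $h=k2^k$, so that $p\ge h2^k$. Let $w_1,\dots,w_{h2^k}$ list all subsets of $Z$ periodically, with period $2^k$. Choose $\pi_{g,i}$ to rank the elements of $w_i\cap Z_g$ first. Then $w_i=w(i,\sigma_i)$ for some $\sigma_i$, and the algorithm must receive the $h2^k$ cuts $X(i,\sigma_i)$.

Consider those of these cuts that occur in one answer, in increasing order of $i$. Their words form a chain, so the word changes at most $k$ times. A step with no change increases $i$ by at least $2^k$, so there are at most $h-1$ such steps. One answer thus contains at most $h+k$ of the cuts. Since

$$(2^k-1)(h+k)=h2^k-k<h2^k,$$

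at least $2^k$ calls are needed. □

### 4.4 On arbitrary algorithms

We now remove the restriction to black-box algorithms.

**Theorem 4** *Assume randomized SETH, and fix $\delta,\varepsilon>0$. Let a pattern and a number $\tau\ge2$ be given as functions of $m$, computable in time $O(m)$, such that for all large $m$*

$$k,\tau\le m\qquad\text{and}\qquad m^\delta\le\Phi\le m^{1/\delta}.$$

*Consider networks with this pattern, at most $\tau$ terminals, $O(m)$ edges and polynomially bounded integer fixed capacities. No bounded-error algorithm with running time $O(\Phi\,m^{1-\varepsilon})$ can produce*

- *a tree solution, or*
- *a data structure that returns $f_{s,t}(\lambda)$ in time $O(m^{1-\varepsilon})$, for any terminals $s,t$ and polynomially bounded integer vector $\lambda\ge0$.*

**Proof:** Suppose that such an algorithm exists. We may assume $\varepsilon\le\delta\le1$. We shall select about $\Phi$ distinct words, and let the circuit test about $m$ truth assignments on each.

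*Step 1: the list of queries.* Put $\mu=2^{\sqrt{\log m}}$ and $b=2\lceil\log(m+1)\rceil$. Make the group $g$ direct if $k_g\le\mu$, and clocked otherwise. This is possible for large $m$, since then $\mu\ge4b$.

As $N\le m^{1/\delta}$, there are $O(\log m)$ groups, of which $O(\sqrt{\log m})$ are clocked. So the number of inputs is $\ell=|Z|=m^{o(1)}$. Put $p=\lceil(\tau-1)/\ell\rceil$. There are $p+1\le\tau$ terminals, and the network has $O(p\ell+k)=O(m)$ edges outside the circuit. Choose the bijections independently and uniformly at random.

We form a list of $Q$ queries $(i,j)$.

- If all groups are direct, take the list of Lemma 7. Then $Q\ge\Phi p/\tau\ge\Phi/(2\ell)$.
- Otherwise, take all the pairs $(i,j)$. Their words are distinct, because a clocked group spells $i$ and its state, and the state of a direct group is the number of its true inputs. A clocked group has at least $(k_g+1)/(8b)$ states. So $Q\ge pN/(8b)^{O(\sqrt{\log m})}\ge N\tau\,m^{-o(1)}$.

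In both cases,

$$\Phi\,m^{-o(1)}\le Q\le N\tau\le m^{1+1/\delta},\tag{4}$$

and with probability at least $1/3$ the list has at least $Q/4$ distinct words. For each query, the vector $\lambda(i,j)$, the word $w(i,j)$ and the slope of $X(i,j)$ can be computed in time $m^{o(1)}$, without evaluating the circuit.

*Step 2: words as truth assignments.* Take a CNF formula of fixed clause width with $\nu$ variables, and put $m=2^{\lfloor\nu/(2+1/\delta)\rfloor}$. The formula has $\nu^{O(1)}=m^{o(1)}$ distinct clauses. Let

$$\nu_1=\lfloor\log Q\rfloor,\qquad\nu_2=\lfloor(1-\varepsilon/2)\log m\rfloor.$$

By (4), $\nu_1+\nu_2\le\nu$. Enumerate all assignments of $\nu-\nu_1-\nu_2$ of the variables. Each leaves a formula $\psi(\xi,\eta)$ with $\xi\in\{0,1\}^{\nu_1}$ and $\eta\in\{0,1\}^{\nu_2}$.

Identify words with vectors of $\mathbb F_2^\ell$, and choose a uniformly random affine map $H:\mathbb F_2^\ell\to\mathbb F_2^{\nu_1}$. Fix $\xi$, and suppose that the list has at least $Q/4$ distinct words. Let $Y$ count the distinct words of the list that are mapped to $\xi$. It is a sum of pairwise independent indicators, with mean $e\ge1/4$. Hence

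$$\Pr(Y>0)\ge\frac{e^2}{\mathbb E(Y^2)}\ge\frac{e}{1+e}\ge\frac15.$$

Call a word $w$ *good* if $\psi(H(w),\eta)$ is true for some $\eta$. If $\psi$ is satisfiable, the list contains a good word with probability at least $1/15$. If it is not, no word is good.

*Step 3: the circuits.* For each $y\in\{0,\dots,\ell\}$, we build a circuit with seven levels that recognizes the good words among the words of size $y$.

- Level 1 supplies negations, by Berkowitz's device [5]. On words of size $y$, the input $x$ is false exactly when at least $y$ other inputs are true.
- Levels 2 to 4 compute each bit of $H(w)$ and its negation. Up to a constant, such a bit is the parity of a set $I$ of inputs. Exactly $c$ inputs of $I$ are true when at least $c$ of them and at least $|I|-c$ of their negations are true. It remains to take the OR over the odd, or the even, values of $c$.
- Level 5 has one gate per clause, the OR of its literals in $\xi$.
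- Level 6 has one gate per assignment $\eta$, the AND of the gates of the clauses that $\eta$ does not satisfy.
- Level 7 is the output gate $o$, the OR of level 6.

The size is $2^{\nu_2}m^{o(1)}$, which is at most $m$ for large $\nu$.

Build the network of Sec. 4.1 with $W_0=1$ in two versions. They differ only in one reading edge $ot_p$, of capacity $0$ or $1$. Both have $O(m)$ edges. The depth is constant, so the fixed capacities and the vectors $\lambda(i,j)$ are polynomially bounded integers.

By Lemma 6, both versions have the same minimum cut $X(i,j)$. Their values of $f_{t_{i-1},t_i}(\lambda(i,j))$ therefore differ exactly when $o\in X(i,j)$. If $|w(i,j)|=y$, this means that $w(i,j)$ is good.

*Step 4: the running time.* Run the supposed algorithm on these $2(\ell+1)$ networks. For each query, read the flow in the two networks that correspond to the size of its word.

With a data structure, a reading takes time $O(m^{1-\varepsilon})$. With a tree solution, one lookup suffices. Indeed, the minimum cut $X(i,j)$ is unique, so the flow is affine near $\lambda(i,j)$, with the known slope $\sigma=\sigma(X(i,j))$. It must then coincide there with $T_\sigma(t_{i-1},t_i)+\sigma\cdot\lambda$. Preparing the trees for lookups multiplies the time needed to output them by a polylogarithmic factor.

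By taking majorities over $O(\nu)=m^{o(1)}$ independent runs, we make all readings correct with high probability. One formula $\psi$ costs

$$m^{o(1)}\big(m+\Phi\,m^{1-\varepsilon}+Q\,m^{1-\varepsilon}\big)=Q\,m^{1-\varepsilon+o(1)},$$

by (4) and $\Phi\ge m^\delta\ge m^\varepsilon$. There are $O\big(2^\nu/(Q\,m^{1-\varepsilon/2})\big)$ such formulas. The total time is

$$2^\nu m^{-\varepsilon/2+o(1)}=O\big(2^{(1-\varepsilon')\nu}\big),$$

where $\varepsilon'>0$ depends only on $\delta$ and $\varepsilon$, and not on the clause width. A constant number of repetitions raises the success probability above $2/3$. This contradicts SETH. □

**Corollary 1** *Under the assumptions of Theorem 4, the optimal time for computing a tree solution is $\Phi\,m^{1\pm o(1)}$ whenever $d=1$, or $N\tau\le m^{1+o(1)}$, or $C_\sigma\le\tau$ for all $\sigma$. In particular, it is*

$$\min(2^k,k\tau)\,m^{1\pm o(1)}\ \text{ for }k\text{ equal capacities},\qquad 2^k\,m^{1\pm o(1)}\ \text{ for }k\text{ independent capacities}.$$

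**Proof:** Combine Theorems 2 and 4. For equal capacities, use (2). For independent capacities, every $C_\sigma$ is $1$, so $\Phi=2^k$. □

Three cases with one parameter are worth noting, all under SETH.

- For $k=\lceil\log m\rceil$ and $\tau=m$, time $m^{2-o(1)}$ is necessary, so the $2^k$ cut trees of [6] give an optimal algorithm. The group is direct, so this holds even when all parametric edges have a common endpoint.
- For $k=\tau=m$, time $m^{3-o(1)}$ is necessary, although the answer has size $O(m^2)$.
- For $\tau=2$ and $k=m^{\Omega(1)}$, the method of Eisner and Severance is optimal up to a factor $m^{o(1)}$.

## 5 Conclusion

Each slope $\sigma$ can be handled in two ways: by the cut trees of its $C_\sigma$ extreme networks, or by $O(\tau)$ minimum cuts. We have shown that, under SETH and in the cases of Corollary 1, taking the cheaper way for each slope is optimal up to subpolynomial factors. This also settles the remark of [6] on dependent capacities. With enough terminals, all $2^k$ cut trees are needed, even though $k+1$ flow trees hold the answer for a common capacity. When $2N\tau<2^k$, fewer suffice.

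Three questions remain. For $d\ge2$, when the answer is much larger than the network, the linear programs dominate our running time, and we do not know whether the term $N\tau$ can be removed. In the black-box model, a factor $O(k)$ separates our bounds for intermediate values of $\tau$. Finally, our time bounds are expressed in the number of edges, and they do not exclude faster methods for dense networks.
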